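# Weibull and Pareto-type tails: a short proof of asymptotic normality for the log-spacings estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardes, Girard and Guillou introduced a family of distributions ranging from Weibull-type to Pareto-type tails. They proved that a rescaled Hill statistic is asymptotically normal throughout this family, under a second-order condition with negative index and a condition on the bias. We give a short proof of their theorem under the same assumptions. A pathwise inequality replaces the random threshold by a deterministic one, at the cost of a negligible factor. A variance computation then reduces the estimator to a mean of independent exponential variables plus a bias term. Apart from Rényi's representation, only dominated convergence, Chebyshev's inequality and the classical central limit theorem are needed.

**AMS Subject Classifications:** 62G20, 62G30, 62G32.

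**Keywords:** Weibull tail-distributions, Hill statistic, Rényi representation, asymptotic normality.

## 1 Motivations

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from a distribution function $F$. Let $(k_n)$ be an intermediate sequence of integers, that is, $k_n\to\infty$ and $k_n/n\to0$. The statistic

$$H_n(k_n)=\frac1{k_n-1}\sum_{i=1}^{k_n-1}\left(\log X_{n-i+1,n}-\log X_{n-k_n+1,n}\right)\tag{1}$$

was designed by Hill [10] for Pareto-type tails. After rescaling, it also estimates the Weibull tail-coefficient [6]. Gardes, Girard and Guillou [7] explained this by a model indexed by $\tau\in[0,1]$, with Weibull tails at $\tau=0$ and Pareto-type tails at $\tau=1$. Their main result, [7, Theorem 1], is a central limit theorem valid for every $\tau$. The estimation of $\tau$ is studied in [5], and related models are considered in [1, 14].

For $\tau=1$, short proofs are known: see [9], [8, Section 3.2] and the coupling argument of [3]. In that case the leading part of a log-spacing does not depend on the threshold $X_{n-k_n+1,n}$. For $\tau<1$ it does, and the usual remedy is to condition on the threshold. This is done in [6] for $\tau=0$ and in [7] for all $\tau$; see also [11, 13] for heavy tails. The proof in [7], the only one we know for the whole family, rests on six lemmas. It uses a conditional Berry–Esseen bound, moment expansions up to order six, the derivative of the normalizing function and a second-order inequality from [4].

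Our aim is to remove all of these steps. The main observation is that moving the threshold multiplies all the leading terms by factors lying in a single interval $[1/r,r]$, with $r=1+o_{\mathbb P}(k_n^{-1/2})$. The threshold can therefore be frozen before any limit theorem is applied. What remains is an average of independent variables that are close in $L^2$ to standard exponential ones.

Several ingredients are borrowed. The starting decomposition, based on Rényi's representation [12], and the dominated convergence argument for the normalization come from [6, 7]. Comparing with an exact exponential sample is the classical strategy when $\tau=1$ [3, 8, 9]. Summing increments over unit intervals, as in Lemma 1 below, is a standard device in regular variation theory [2]. Rényi's representation is the only result we quote from these sources.

The model is recalled in Section 2 and the results are stated in Section 3. Section 4 discusses the uniformity in the second-order condition, and Section 5 contains some remarks. Proofs are given in Section 6 and in the appendix.

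## 2 Model and estimators

### 2.1 Definition of the model

For $\alpha\in\mathbb R$, write $K_\alpha(x)=\int_1^x u^{\alpha-1}du$. Given $\tau\in[0,1]$ and $\theta>0$, the model of [7] is the following.

$(\mathbf A_1(\tau,\theta))$ For $x$ large enough, $1-F(x)=\exp(-K_\tau^{\leftarrow}(\log H(x)))$. Here $H$ is increasing, and its generalized inverse is $H^{\leftarrow}(x)=x^\theta\ell(x)$ with $\ell$ slowly varying.

Let $Q(s)=\inf\{x:1-F(x)\le e^{-s}\}$. We may assume that $X_i=Q(E_i)$, where the $E_i$ are independent standard exponential variables. Then $X_{i,n}=Q(E_{i,n})$. Under $(\mathbf A_1(\tau,\theta))$, for $s$ large enough, $Q(s)=H^\leftarrow(\exp K_\tau(s))$ and thus

$$\log Q(s)=\theta K_\tau(s)+\log\ell(\exp K_\tau(s)).\tag{2}$$

### 2.2 Definition of the estimators

Put $t_n=\log(n/k_n)$. The estimator of $\theta$ is

$$\widehat\theta_n(k_n)=\frac{H_n(k_n)}{\mu(t_n)},\qquad \mu(t)=\int_0^\infty\left(K_\tau(t+y)-K_\tau(t)\right)e^{-y}dy,\tag{3}$$

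where $\mu$ is the function denoted by $\mu_{1,\tau}$ in [7]. The quantile $x_{p_n}=Q(\log(1/p_n))$ is estimated by

$$\widehat x_{p_n}=X_{n-k_n+1,n}\exp\left(\widehat\theta_n(k_n)\,d_n\right),\qquad d_n=K_\tau(\log(1/p_n))-K_\tau(t_n).\tag{4}$$

## 3 Asymptotic properties

### 3.1 Main results

We use the second-order condition of [7], and only for multipliers $z\ge1$.

$(\mathbf A_2(\rho))$ There are $\rho<0$ and a function $b(x)\to0$ such that, as $x\to\infty$, locally uniformly in $z\in[1,\infty)$,

$$\log\frac{\ell(zx)}{\ell(x)}=b(x)K_\rho(z)(1+o(1)).$$

Set $b_n=b(\exp K_\tau(t_n))$. Let $a_{\tau,\rho}=1$ for $\tau<1$ and $a_{1,\rho}=1/(1-\rho)$. Finally, let

$$\overline Y_n=\frac1{k_n-1}\sum_{i=1}^{k_n-1}(E_{n-i+1,n}-E_{n-k_n+1,n}).$$

By Lemma 3 below, this is a mean of $k_n-1$ independent standard exponential variables.

**Theorem 1** *Assume $(\mathbf A_1(\tau,\theta))$ and $(\mathbf A_2(\rho))$. For every intermediate sequence $(k_n)$,*

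$$\widehat\theta_n(k_n)=\theta\,\overline Y_n+a_{\tau,\rho}\,b_n+o_{\mathbb P}\left(k_n^{-1/2}+|b_n|\right).\tag{5}$$

*In particular, if*

$$\sqrt{k_n}\,b_n\to\lambda\in\mathbb R,\tag{6}$$

*then*

$$\sqrt{k_n}\left(\widehat\theta_n(k_n)-\theta-a_{\tau,\rho}\,b_n\right)\xrightarrow{d}\mathcal N(0,\theta^2).\tag{7}$$

The second assertion is Theorem 1 of [7]. For $\tau=1$, expansion (5) is the classical representation of the Hill estimator [9]. For $\tau=0$, a similar expansion is obtained under (6) in [6, Proposition 1].

### 3.2 Application to extreme quantiles

**Theorem 2** *Assume $(\mathbf A_1(\tau,\theta))$ and $(\mathbf A_2(\rho))$. Let $(k_n)$ be an intermediate sequence satisfying (6) with $\lambda=0$, and suppose that $t_n^{1-\tau}d_n\to\infty$. Then*

$$\frac{\sqrt{k_n}}{d_n}\log\frac{\widehat x_{p_n}}{x_{p_n}}\xrightarrow{d}\mathcal N(0,\theta^2).\tag{8}$$

*The logarithm can be replaced by $\widehat x_{p_n}/x_{p_n}-1$ if and only if $d_n/\sqrt{k_n}\to0$.*

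Theorem 2 of [7] is stated for $\widehat x_{p_n}/x_{p_n}-1$ without the condition $d_n/\sqrt{k_n}\to0$. This condition has to be added, since the other assumptions allow $p_n$ to be arbitrarily small. It is well known when $\tau=1$; see [3] and [8, Theorem 4.3.8].

## 4 Illustration of the second-order condition

The equivalence in $(\mathbf A_2(\rho))$ is uniform up to $z=1$. It is used in this form in [7], where the proof of Theorem 2 applies it to multipliers tending to one. One might hope that an additive error is enough:

$(\mathbf A_2'(\rho))$ There are $\rho<0$ and $b(x)\to0$ such that $\log(\ell(zx)/\ell(x))=b(x)(K_\rho(z)+o(1))$ as $x\to\infty$, locally uniformly in $z\in[1,\infty)$.

**Proposition 1** *Replace $(\mathbf A_2(\rho))$ by $(\mathbf A_2'(\rho))$ in Theorem 1.*

*(i) If $\tau=1$, the theorem remains true.*

*(ii) If $\tau=0$, conclusion (7) may fail. It fails for $\theta=1$, $\rho=-1$, $b(x)=1/x$, $k_n=\lfloor(\log n)^2\rfloor$ and, for large $x$,*

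$$\ell(x)=\exp\left(-x^{-1}+x^{-2}\sin x\right).$$

A theorem covering all $\tau$ therefore cannot rest on the additive condition alone. In particular, the passage from Lemma 1 to Lemma 6 in [7] needs a relative error bound, whereas the former lemma states an additive one. Our Lemma 1 provides the relative bound. Proposition 1 is not used in the proof of Theorem 1.

## 5 Concluding remarks

The proof of Theorem 1 does not use the independence between the threshold and the excesses, and it involves no moment of order higher than two. The cases $\tau<1$ and $\tau=1$ are separated only to evaluate the constant $a_{\tau,\rho}$. The case $\rho=0$, which is allowed in [6] for $\tau=0$, lies outside the theorem of [7] and is not treated here.

Expansion (5) also gives joint laws. In the notation of the proof of Lemma 3, $\overline Y_n$ is the mean of $Z_1,\dots,Z_{k_n-1}$, and the $Z_j$ do not depend on $k_n$. Suppose that two intermediate sequences satisfy (6) and that $k_n/k_n'\to c\in[0,1]$. Then the two statistics in (7) are jointly asymptotically normal, with correlation $\sqrt c$.

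## 6 Proofs

We write $k$, $t$ and $K$ for $k_n$, $t_n$ and $K_\tau$, and we put $m=k-1$. Define

$$\Delta(u,h)=\log\frac{\ell(e^{u+h})}{\ell(e^u)},\qquad\beta(u)=b(e^u),\qquad\psi(h)=K_\rho(e^h)=\int_0^he^{\rho y}dy.$$

On $[0,\infty)$, the function $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi(h)\le h$. For $s>0$ and $y\ge0$, let

$$D_s(y)=K(s+y)-K(s)=\int_0^y(s+z)^{\tau-1}dz,\qquad U_s(y)=\frac{D_s(y)}{\mu(s)},\qquad V_s(y)=\frac{\psi(D_s(y))}{\mu(s)}.$$

Throughout, $Y$ is a standard exponential variable. By (3), $\mathbb E\,U_s(Y)=1$ for every $s$.

### 6.1 Preliminary lemmas

The three lemmas below are proved in the appendix. The first says that the second-order condition is automatically uniform on the whole half-line.

**Lemma 1** *Assume $(\mathbf A_2(\rho))$. As $u\to\infty$ and $v-u\to0$, uniformly in $h\ge0$,*

$$\Delta(v,h)=\beta(u)\psi(h)(1+o(1)).$$

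The second describes the normalized spacings above a deterministic threshold.

**Lemma 2** *For $s$ large enough, $0\le V_s(y)\le U_s(y)\le2y$ for all $y\ge0$. As $s\to\infty$, we have $\mu(s)\sim s^{\tau-1}$,*

$$\mathbb E\,(U_s(Y)-Y)^2\to0\qquad\text{and}\qquad\mathbb E\,V_s(Y)\to a_{\tau,\rho}.$$

The third collects two classical facts on exponential order statistics.

**Lemma 3** *Let $2\le k\le n$ and $T=E_{n-k+1,n}$. Let $Y_1,\dots,Y_m$ be the excesses $E_{n-i+1,n}-T$, $1\le i\le m$, listed in uniformly random order. Then the $Y_i$ are independent standard exponential variables, and $\mathbb E\,(T-t)^2\le2/m$.*

### 6.2 Proofs of the main results

**Proof of Theorem 1** – By Lemma 3, $T-t=O_{\mathbb P}(k^{-1/2})$, and $t\to\infty$. Hence, with probability tending to one, $T\ge1$ and (2) holds on $[T,\infty)$. On this event,

$$\widehat\theta_n(k)=\frac1{m\,\mu(t)}\sum_{i=1}^m\Big\{\theta D_T(Y_i)+\Delta\big(K(T),D_T(Y_i)\big)\Big\}.\tag{9}$$

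First, we replace $T$ by $t$. Let $r=\max(T/t,\,t/T)$, so that

$$r-1=\frac{|T-t|}{\min(T,t)}=o_{\mathbb P}(k^{-1/2}).$$

For every $z\ge0$, the ratio $(T+z)/(t+z)$ lies in $[1/r,r]$. So does its power $\tau-1$, because $|\tau-1|\le1$. Integrating in $z$, and then using that $\psi$ is increasing and concave with $\psi(0)=0$, we obtain

$$\frac1r\le\frac{D_T(y)}{D_t(y)}\le r\qquad\text{and}\qquad\frac1r\le\frac{\psi(D_T(y))}{\psi(D_t(y))}\le r\qquad\text{for all }y>0.\tag{10}$$

Since $0<K'\le1$ on $[1,\infty)$, we also have $|K(T)-K(t)|\le|T-t|=o_{\mathbb P}(1)$. Lemma 1, with $u=K(t)$ and $v=K(T)$, and (10) now give

$$\Delta\big(K(T),D_T(y)\big)=b_n\,\psi(D_t(y))(1+o_{\mathbb P}(1))\qquad\text{uniformly in }y\ge0.$$

Let $\overline U_n$ and $\overline V_n$ be the averages of the nonnegative variables $U_t(Y_i)$ and $V_t(Y_i)$. All the relative errors above are uniform in $i$, so (9) becomes

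$$\widehat\theta_n(k)=\theta\,\overline U_n\left(1+o_{\mathbb P}(k^{-1/2})\right)+b_n\overline V_n\left(1+o_{\mathbb P}(1)\right).\tag{11}$$

Second, we compute two variances. The variables $U_t(Y_i)-Y_i$ are independent and centered. By Lemma 2,

$$\mathbb E\,(\overline U_n-\overline Y_n)^2=\frac{\mathbb E\,(U_t(Y)-Y)^2}{m}=o(1/k),\qquad\operatorname{Var}\overline V_n\le\frac8m,\qquad\mathbb E\,\overline V_n\to a_{\tau,\rho}.$$

Chebyshev's inequality yields $\overline U_n=\overline Y_n+o_{\mathbb P}(k^{-1/2})$ and $\overline V_n=a_{\tau,\rho}+o_{\mathbb P}(1)$. Since $\overline Y_n=O_{\mathbb P}(1)$, substituting in (11) proves (5).

Under (6), the remainder in (5) is $o_{\mathbb P}(k^{-1/2})$. The central limit theorem gives $\sqrt k\,(\overline Y_n-1)\xrightarrow{d}\mathcal N(0,1)$, and (7) follows. ∎

**Proof of Theorem 2** – For $n$ large, $d_n>0$. By (2) and (4),

$$\log\frac{\widehat x_{p_n}}{x_{p_n}}=(\widehat\theta_n(k)-\theta)\,d_n+\log\frac{Q(T)}{Q(t)}-\Delta(K(t),d_n).$$

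Lemma 1 and $\psi(h)\le h$ show that the last term is $O(|b_n|d_n)=o(d_n/\sqrt k)$. Applied with $v=\min(K(T),K(t))$, they also give

$$\left|\log\frac{Q(T)}{Q(t)}\right|\le(\theta+o_{\mathbb P}(1))\,|K(T)-K(t)|=O_{\mathbb P}(t^{\tau-1}/\sqrt k)=o_{\mathbb P}(d_n/\sqrt k).$$

Thus (8) follows from Theorem 1.

If $d_n/\sqrt k\to0$, then (8) shows that $\widehat x_{p_n}/x_{p_n}\to1$ in probability, so the logarithm can be linearized. Otherwise, $\sqrt k/d_n$ is bounded along a subsequence. There, $(\sqrt k/d_n)(\widehat x_{p_n}/x_{p_n}-1)$ is bounded below by a constant, which rules out a nondegenerate normal limit. ∎

**Proof of Proposition 1** – (i) We follow the proof of Lemma 1 in the appendix. The derivation of (12) only needs $(\mathbf A_2'(\rho))$. In place of (13), the same decomposition and the same domination give

$$\sup_{h\ge0}\left|\frac{\Delta(u,h)}{\beta(u)}-\psi(h)\right|\le\sum_{j\ge0}\ \sup_{0\le y\le1}\left|\frac{\Delta(u+j,y)}{\beta(u)}-e^{\rho j}\psi(y)\right|\to0.$$

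As $\psi$ is bounded, $\Delta(v,h)=\beta(u)(\psi(h)+o(1))$ uniformly in $h\ge0$, when $u\to\infty$ and $v-u\to0$. For $\tau=1$ we have $D_T(y)=y$ and $\mu=1$. Hence (9) reads $\widehat\theta_n(k)=\theta\overline Y_n+b_n(\overline V_n+o_{\mathbb P}(1))$, and the proof ends as before.

(ii) The logarithmic derivative of $x\ell(x)$ is $x^{-1}+O(x^{-2})$. This function is therefore ultimately increasing, and it defines a distribution satisfying $(\mathbf A_1(0,1))$. Uniformly in $z\ge1$,

$$\log\frac{\ell(zx)}{\ell(x)}=\frac{K_{-1}(z)}x+O(x^{-2}),$$

so $(\mathbf A_2'(-1))$ holds. Moreover $\sqrt k\sim t$, so (6) holds with $\lambda=1$.

Without the term $f(x)=x^{-2}\sin x$ in $\log\ell$, condition $(\mathbf A_2(-1))$ is satisfied exactly and (7) holds. This term adds to the left-hand side of (7) the quantity

$$W_n=\frac{\sqrt k}{m\,\mu(t)}\sum_{i=1}^m\big(f(T+Y_i)-f(T)\big).$$

Here $\sqrt k/\mu(t)\sim t^2$. Since $|t^2/s^2-1|\le6|s-t|/t$ for $s\ge t/2$, we have, uniformly in $y\ge0$,

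$$t^2f(T+y)=\sin(t+y)+(1+y)\,o_{\mathbb P}(1).$$

By Chebyshev's inequality,

$$W_n=\mathbb E\sin(t+Y)-\sin t+o_{\mathbb P}(1)=\tfrac12(\cos t-\sin t)+o_{\mathbb P}(1).$$

Now $t_n\to\infty$ and $t_{n+1}-t_n\to0$, so $t_n\to0$ modulo $2\pi$ along a subsequence. Along it, the left-hand side of (7) converges in distribution to $\mathcal N(1/2,1)$. ∎

## Appendix: Proof of auxiliary results

**Proof of Lemma 1** – Condition $(\mathbf A_2(\rho))$ is the claim for $v=u$ and bounded $h$. Apply it to the three terms of the identity

$$\Delta(u+y,1)=\Delta(u,y+1)-\Delta(u,y).$$

Since $\psi(y+1)-\psi(y)=e^{\rho y}\psi(1)$, this gives

$$\beta(u+y)=\beta(u)(e^{\rho y}+o(1))\qquad\text{uniformly in }y\in[0,1].\tag{12}$$

By (12), either $\beta$ is ultimately zero, in which case so is $\Delta$ and there is nothing to prove, or $\beta$ is ultimately nonzero. In the latter case (12) gives $\beta(v)\sim\beta(u)$, so we may take $v=u$.

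Given $h>0$, cut $[0,h]$ at the integers into pieces of lengths $h_0,h_1,\ldots\le\min(1,h)$. Then

$$\Delta(u,h)=\sum_j\Delta(u+j,h_j),\qquad\psi(h)=\sum_je^{\rho j}\psi(h_j).$$

As $\psi(h_j)\le\psi(h)$, it follows that

$$\left|\frac{\Delta(u,h)}{\beta(u)\psi(h)}-1\right|\le\sum_{j\ge0}\ \sup_{0<y\le1}\left|\frac{\Delta(u+j,y)}{\beta(u)\psi(y)}-e^{\rho j}\right|.\tag{13}$$

The right-hand side does not depend on $h$. Each of its terms tends to zero, by $(\mathbf A_2(\rho))$ and (12). Fix $q\in(e^\rho,1)$. For $u$ large, (12) gives $|\beta(u+j)|\le q^j|\beta(u)|$ for all $j$, so the $j$th term is at most $3q^j$. Dominated convergence completes the proof. ∎

**Proof of Lemma 2** – The quantity

$$s^{1-\tau}D_s(y)=\int_0^y(1+z/s)^{\tau-1}dz$$

is at most $y$ and tends to $y$. By dominated convergence, $s^{1-\tau}\mu(s)\to1$. Hence $U_s(y)\to y$, and $0\le V_s(y)\le U_s(y)\le2y$ for $s$ large. Dominated convergence then gives $\mathbb E\,(U_s(Y)-Y)^2\to0$.

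If $\tau<1$, then $D_s(y)\to0$. Since $\psi'(0)=1$, we get $V_s(y)\to y$, and so $\mathbb E\,V_s(Y)\to1$. If $\tau=1$, then $V_s=\psi$, and $\mathbb E\,\psi(Y)=\int_0^\infty e^{\rho y}e^{-y}dy=1/(1-\rho)$. ∎

**Proof of Lemma 3** – Set $E_{0,n}=0$. Rényi's representation [12] states that

$$Z_j=j\,(E_{n-j+1,n}-E_{n-j,n}),\qquad1\le j\le n,$$

are independent standard exponential variables. The excesses equal $\sum_{j=i}^mZ_j/j$, for $1\le i\le m$. By the same representation with $m$ in place of $n$, they are jointly distributed as the decreasing order statistics of $m$ independent standard exponential variables. This proves the first claim.

Next, $T=\sum_{j=k}^nZ_j/j$. Comparing sums with integrals gives

$$0\le\mathbb E\,T-t\le\frac1k\qquad\text{and}\qquad\operatorname{Var}T\le\sum_{j\ge k}\frac1{j^2}\le\frac1m,$$

which proves the second claim. ∎
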